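# The Radius of Convergence of MatrixIRLS for Geometry Reconstruction from Euclidean Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Tasissa and Kümmerle proved that MatrixIRLS, a reweighted least squares method, reconstructs $n$ incoherent points of fixed dimension from $m\asymp n\log n$ random distances once an iterate is within relative distance of order $n^{-3}$ of the true Gram matrix. We determine how far this radius can be enlarged. Let $p$ be the fraction of observed distances. In every dimension, we give a perfectly incoherent, well-conditioned configuration on which, with high probability, the method fails from an open set of starting points at relative distance $(1+o(1))\sqrt p$. The iterates acquire a negative eigenvalue and never lose it. Conversely, we prove convergence from relative distance of order $\sqrt p\,(\log(np)/\log n)^{1/3}$ for every configuration of bounded coherence and condition number. At $m\asymp n\log n$, the best possible radius is therefore $n^{-1/2+o(1)}$.

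## 1 Introduction

Molecular conformation and sensor network localization both ask for the positions of points when only some of their distances are known. This is the Euclidean Distance Geometry (EDG) problem.

**Problem 1.** Let $x_1,\dots,x_n\in\mathbb R^r$ have centroid $0$ and form the rows of a matrix $P$ of rank $r$. Recover the Gram matrix $X^0=PP^\top$ from the distances $|x_i-x_j|$, $ij\in\Omega$, where $\Omega$ is a uniformly random set of $m$ pairs.

We write $p=m/\binom n2$ and $d=pn$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, its spectral norm is $\|\cdot\|$, and $\kappa=\sigma_1(X^0)/\sigma_r(X^0)$.

Ghosh, Tasissa and Kümmerle [1] approach Problem 1 with MatrixIRLS, which minimizes a smoothed log-determinant by iteratively reweighted least squares (IRLS). Their Theorem 4.3 assumes $m\gtrsim\nu rn\log n$, where $\nu$ is a coherence parameter. It gives quadratic convergence from an iterate $X$ whose smoothing parameter equals $\sigma_{r+1}(X)$ and which satisfies
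$$\|X-X^0\|\lesssim \frac1\kappa\Big(\frac{p}{n\log n}\Big)^{3/2}\sigma_r(X^0).\tag{1}$$
Their experiments succeed from much farther away. One might therefore expect that the factor in (1) can be replaced by a constant, or that condition (1) can be dropped.

### 1.1 Our Contribution

We show that neither is possible, and we find the correct scale.

- Theorem 4.2 constructs starting points at relative distance $(1+o(1))\sqrt p$ from which MatrixIRLS never approaches $X^0$. The configuration has the smallest possible coherence and $\kappa\le4$, and it is fixed before the distances are sampled.
- Theorem 4.4 proves convergence from relative distance $c\sqrt p\,(\log d/\log n)^{1/3}$. At $m\asymp n\log n$, this enlarges (1) by a factor $n^{5/2+o(1)}$.

The two bounds agree up to a constant when $m=n^{1+a}$ for a small fixed $a>0$. At $m\asymp n\log n$ they agree up to a factor $(\log n/\log\log n)^{1/3}$.

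## 2 Related Work

Recovery guarantees for Problem 1 are known for trace minimization [3] and for Riemannian and projected gradient methods [4, 5]. Spurious local minima of the squared-stress objective are constructed in [6]. Those are Euclidean configurations, whereas our obstruction is an indefinite matrix.

MatrixIRLS was analyzed for matrix completion by Kümmerle and Mayrink Verdun [2], also with a polynomially small radius. Lemma D.1 below follows the argument of [1, 2]. Kümmerle, Masak and Stöger [7] obtain global convergence rates for the convex nuclear norm variant under a null space property, which distance sampling does not satisfy.

The smoothing rule goes back to Daubechies, DeVore, Fornasier and Güntürk [8]. Aravkin, Burke and He [9] showed that it can fail on a designed sparse recovery instance. Krämer [10] gave small examples in which log-determinant IRLS misbehaves when the smoothing decreases too quickly. These are the closest counterexamples we know of. They do not concern random sampling or the size of the basin.

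The scale $\sqrt p$ is familiar as a *sufficient* radius for Riemannian gradient descent in matrix completion, see for instance [11, Theorem 4.1]. Those iterates have rank $r$. For MatrixIRLS, one must also control further eigenvalues that rise above the smoothing parameter. To our knowledge, (1) was the best radius known for this algorithm in EDG, and no upper bound on the radius was known.

## 3 MatrixIRLS and Its Radius of Convergence

Let $\mathcal S$ be the space of symmetric $n\times n$ matrices with $X\mathbf 1=0$. The *feasible set* is
$$\mathcal F=\{X\in\mathcal S:\ X_{ii}+X_{jj}-2X_{ij}=|x_i-x_j|^2\text{ for all }ij\in\Omega\}.$$
For $M\succ0$, put $\|X\|_M=\|M^{-1/2}XM^{-1/2}\|_F$, with inner product $\langle\cdot,\cdot\rangle_M$. The method of [1], run with the correct rank, takes the following form.

**Algorithm 1 (MatrixIRLS started at $X^{(1)}\in\mathcal F$).** Set $\epsilon_0=\infty$. For $k=1,2,\dots$:

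1. Set $\epsilon_k=\min\{\epsilon_{k-1},\sigma_{r+1}(X^{(k)})\}$. Stop if $\epsilon_k=0$.
2. Obtain $M_k$ from $X^{(k)}$ by replacing each eigenvalue $\lambda$ with $\max\{|\lambda|,\epsilon_k\}$.
3. Set $X^{(k+1)}=\arg\min_{X\in\mathcal F}\|X\|_{M_k}$.

The algorithm does not enforce positive semidefiniteness, and $\epsilon_k$ never increases. Our example uses both facts.

**Definition 3.1.** The *radius of convergence* $\rho^*$ is the supremum of all $\rho$ such that Algorithm 1 converges to $X^0$ from every $X^{(1)}\in\mathcal F$ with $\|X^{(1)}-X^0\|\le\rho\,\sigma_r(X^0)$.

The argument of [1] uses only that the given iterate is feasible, satisfies (1), and has smoothing parameter $\sigma_{r+1}$. It therefore gives a lower bound on $\rho^*$.

## 4 Theoretical Analysis

We state the counterexample in Section 4.1 and the matching guarantee in Section 4.2. Throughout, $C_0$ is a large absolute constant.

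**Definition 4.1.** Let $X^0=U\Sigma U^\top$ be the thin eigendecomposition. We call $X^0$ *$\mu$-incoherent* if every row of $U$ has squared norm at most $\mu r/n$.

Such a matrix has $\nu=O(\mu^2r)$ in the sense of [1, Definition 4.1]. Indeed, a tangent matrix $Z=UW^\top+WU^\top$ satisfies $\sum_{i<j}(Z_{ii}+Z_{jj}-2Z_{ij})^2=O(\mu r)\|Z\|_F^2$. The tangent projections of the primal and dual basis elements of [1] have squared norm $O(\mu r/n)$.

### 4.1 Failure of Convergence at Distance $\sqrt p$

For $n$ divisible by $2^r$, the *box configuration* uses each vertex of $\{\pm1\}\times\{\pm2\}^{r-1}$ equally often. It has $\mu=1$, $\kappa\le4$ and $\sigma_r(X^0)=n$.

**Theorem 4.2 (Failure near the ground truth).** *Fix $r\ge1$, take the box configuration, and let $C_0rn\log n\le m\le n^{1+1/500}$. With probability $1-o(1)$ as $n\to\infty$, there is a nonempty relatively open set of starting points $X^{(1)}\in\mathcal F$ with*
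$$\|X^{(1)}-X^0\|=(1+o(1))\sqrt p\,\sigma_r(X^0)$$
*for which the following hold, uniformly over all $k\ge3$.*

*(a) The smoothing parameter is $\epsilon_k=\epsilon_1>0$.*

*(b) The smallest eigenvalue of $X^{(k)}$ is $-(1+o(1))\,p\,\sigma_r(X^0)$.*

*(c) After Procrustes alignment, the configuration given by the top $r$ eigenpairs of $X^{(k)}$ misplaces one point by at least $d^{1/3}$.*

*In particular, $\rho^*\le(1+o(1))\sqrt p$.*

The box has bounded diameter, while the error in (c) tends to infinity. We outline the mechanism here and give the proof in Appendix C.

Let $\xi\in\{\pm1\}^n$ be the first column of $P$. Fix a point $o$ with $\xi_o=1$, let $N$ be its set of neighbors in $\Omega$, and put $I_N=\operatorname{diag}(\mathbf 1_N)$ and $J=I-\mathbf 1\mathbf 1^\top/n$. For $s>1$, let $Z_s$ be $P$ with its $(o,1)$ entry replaced by $-s$. Define
$$\beta=\frac{s+1}{s-1},\qquad t_s=\sqrt\beta\,I_N\xi-\sqrt{s^2-1}\,e_o,\qquad X_s=J\big(Z_sZ_s^\top-t_st_s^\top+\beta I_N\big)J.\tag{2}$$
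If $N$ contains no edge, the matrix in parentheses agrees with $X^0$ on $\Omega$ and on the diagonal. Hence $X_s$ is feasible.

Geometrically, $t_s$ is an extra timelike coordinate. The point $o$ lies on the wrong branch of the hyperbola $z^2-t^2=1$, and its neighbors move in the timelike direction to keep their distances to it. For $s\ll d^{1/3}$, pulling $o$ back toward the box increases the objective along this curve. We show that, at a suitable smoothing level, no other path through $\mathcal F$ avoids the resulting barrier. We then construct a starting point from which the algorithm jumps over it.

**Remark 4.3.** The coincidences among the points play no role in the failure of convergence. For fixed $n$ and $\Omega$, a small perturbation of $P$ translates $\mathcal F$ slightly. The first step and the objective depend continuously on the data, and the gap between the constants $67$ and $100$ in Appendix C absorbs the change.

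### 4.2 A Matching Local Convergence Guarantee

**Theorem 4.4 (Convergence up to the scale $\sqrt p$).** *For all $r,\mu,\kappa$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $X^0$ be $\mu$-incoherent with condition number at most $\kappa$, and let $C_0\mu rn\log n\le m\le n^{4/3}$. With probability at least $1-1/n$,*
$$\rho^*\ge c\,\sqrt p\,\Big(\frac{\log d}{\log n}\Big)^{1/3}.$$
*From within this radius, the convergence is eventually quadratic.*

At this distance, one step can push $\sigma_{r+1}$ far above $\epsilon_k$, so the induction of [1] does not apply. The proof in Appendix D rests on a different observation. A feasible matrix with small $\sigma_{r+1}$ must spread its error over many points, and this makes the second-order error of the next step unusually small.

## 5 Conclusion

Near the minimal sample size, the local guarantee for MatrixIRLS extends to relative distance $\sqrt p$, up to a factor $(\log n/\log d)^{1/3}$, and no further. A proof of global convergence from the default initialization must therefore use more about the trajectory than its having reached a small constant relative error.

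---

# Supplementary Material

## A Limitations

Theorem 4.2 concerns chosen starting points. It does not show failure from the default initialization of [1], which is the feasible matrix of least Frobenius norm. The construction is asymptotic, and its exponents and constants are not optimized. Theorem 4.4 does not track the dependence on $r,\mu,\kappa$, and we do not know whether its logarithmic factor is necessary.

## B Sampling Graph Bounds and Preliminaries

From now on, $n$ is large, and implied constants may depend on $r,\mu,\kappa$. We write $B_i$ for row $i$ of a matrix $B$, viewed as a vector, and $\|B\|_{2,\infty}=\max_i|B_i|$. The symbol $\circ$ denotes the entrywise product.

Let $A$ be the adjacency matrix of $\Omega$ **with ones on the diagonal**. Put
$$A^\circ=A-p\mathbf 1\mathbf 1^\top,\qquad a\oplus a=a\mathbf 1^\top+\mathbf 1a^\top,\qquad \tilde U=[U,\mathbf 1/\sqrt n].$$
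Then $\mathcal F=X^0+\mathcal N$, where
$$\mathcal N=\{\eta\in\mathcal S:\ A\circ\eta=A\circ(a\oplus a)\text{ for some }a\in\mathbb R^n\}.$$
For symmetric $W$, the difference $JWJ-W$ has the form $b\oplus b$. Hence, for every $a$,
$$J\big(W+A\circ(X^0-W-a\oplus a)\big)J\in\mathcal F.\tag{3}$$

Let $\Pi$ be the orthogonal projection of $\mathcal S$ with kernel $\mathcal N$. Then
$$\Pi W=A\circ(W-a\oplus a),\quad\text{where $a$ minimizes the Frobenius norm of the right side.}\tag{4}$$
Indeed, the normal equations say that the right side has zero row sums. It is therefore orthogonal to $\mathcal N$, and it differs from $W$ by an element of $\mathcal N$.

**Lemma B.1.** *If $C_0\mu rn\log n\le m\le n^{4/3}$, the following hold with probability at least $1-1/n$.*

- *(G1) For all $i$, the matrix $H_i=\sum_kA_{ik}\tilde U_k\tilde U_k^\top$ satisfies $\frac p2I\preceq H_i\preceq2pI$. In particular, the row sums of $A$ lie in $[d/2,2d]$.*
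- *(G2) $\|A^\circ\|\lesssim\sqrt d$.*
- *(G3) $v^\top Av\lesssim\|v\|_\infty\|v\|_1+\|v\|_1^2/d$ for all entrywise nonnegative $v$.*

*Proof.* Sample the pairs independently with probability $p$. The event $|\Omega|=m$ has probability at least $n^{-2}$, so failure probabilities $O(n^{-4})$ in this model suffice.

Since $|\tilde U_k|^2\le2\mu r/n$, (G1) follows from the matrix Chernoff inequality [12, Theorem 1.1]. For $np\ge\log n$, the adjacency matrix is within $O(\sqrt{np})$ of its mean in spectral norm, except with any prescribed polynomially small probability [13, Theorem 5.2]. This gives (G2).

For nonempty vertex sets $S,T$, put $j=40(|S|+|T|)+|S||T|/d$. The probability of at least $j$ edges between them is at most $(\mathrm epd)^j\le n^{-j/4}$. A union bound gives $\mathbf 1_S^\top A\mathbf 1_T\lesssim|S|+|T|+|S||T|/d$ for all $S,T$. Integrating over pairs of level sets of $v$ gives (G3). ∎

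We work on this event. For $B\in\mathbb R^{n\times(r+1)}$, define $(\mathcal KB)_i=\sum_kA^\circ_{ik}(\tilde U_i\cdot B_k)\tilde U_k$. The rows of $\tilde U$ are $O(n^{-1/2})$, so (G1) and (G2) give
$$\|\mathcal KB\|_F\lesssim pd^{-1/2}\|B\|_F,\qquad\|\mathcal KB\|_{2,\infty}\lesssim p\|B\|_{2,\infty}.\tag{5}$$
It follows that
$$\tfrac p2\|B\|_F^2\le\|A\circ(\tilde UB^\top+B\tilde U^\top)\|_F^2-2p\operatorname{tr}\big((\tilde U^\top B)^2\big)\le5p\|B\|_F^2,\tag{6}$$
because the middle expression equals $2\sum_iB_i^\top H_iB_i+2\langle B,\mathcal KB\rangle$.

**Lemma B.2.** *Let $X=WW^\top+E$ be symmetric. Suppose that $W$ has $j=O(1)$ columns, that its singular values are all of order $w$, and that $\|E\|=o(w^2)$. Then the part of $X$ belonging to its $j$ largest eigenvalues is $ZZ^\top$, with $\|Z-W\|_F\lesssim\|E\|/w$. If $Q$ projects onto $(\operatorname{range}Z)^\perp$, then $\|X-ZZ^\top-QEQ\|_F\lesssim\|E\|^2/w^2$.*

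*Proof.* Let $V$ contain the top $j$ eigenvectors, and put $K=V^\top W$. Since $KK^\top=V^\top XV-V^\top EV$, the singular values of $K$ are of order $w$. From $QXV=0$ we get $QWK^\top=-QEV$, so $\|QW\|\lesssim\|E\|/w$. Take $Z=VK(I+K^{-1}V^\top EVK^{-\top})^{1/2}$ and use $X-ZZ^\top=QXQ$. ∎

For fixed $\epsilon>0$, the objective of [1] is, up to an additive constant,
$$\Phi(X)=\sum_i\phi(\sigma_i(X)/\epsilon),\qquad\phi(t)=\begin{cases}t^2/2,&t\le1,\\ \frac12+\log t,&t\ge1.\end{cases}$$
The following majorization property is stated in [2]. We include a proof.

**Lemma B.3.** *For $M\succeq\epsilon I$,*
$$\Phi(X)\le\mathcal J(X,M):=\tfrac12\|X\|_M^2+\log\det(M/\epsilon).$$
*Equality holds when $M$ is obtained from $X$ as in step 2 of Algorithm 1.*

*Proof.* Put $Y=M^{-1/2}XM^{-1/2}$. Horn's inequality gives $\prod_{i\le k}\sigma_i(X)\le\prod_{i\le k}\sigma_i(M)\sigma_i(Y)$ for all $k$. The function $u\mapsto\phi(\mathrm e^u)$ is convex and increasing, so $\Phi(X)\le\sum_i\phi(\sigma_i(M)\sigma_i(Y)/\epsilon)$. Now use $\phi(t)=\min_{u\ge1}\{t^2/(2u^2)+\log u\}$. ∎

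## C Proof of Theorem 4.2

Put $\tilde P=[P,\mathbf 1]$, with rows $\tilde x_i$. With probability $1-o(1)$, two further properties hold.

- (L1) The vertices within distance $200$ of $o$ induce a tree.
- (L2) For all $i\in N\cup\{o\}$, $\ \sum_kA_{ik}\tilde x_k\tilde x_k^\top=d\operatorname{diag}(1,4,\dots,4,1)+O(d^{0.55})$.

If (L1) fails, then $o$ lies in a connected subgraph with $j\le401$ vertices and $j$ edges. The expected number of such subgraphs is $O(d^{401}/n)=o(1)$.

For (L2) we use Bernstein's inequality, which also holds for sampling without replacement. It bounds the failure probability at $o$, and at $i$ conditionally on $oi\in\Omega$, by $O(\exp(-cd^{0.1}))$. The expected number of failures is thus $o(1)$.

In this appendix, errors of matrices are measured in Frobenius norm unless a norm is shown. A term is *negligible*, written $\mathrm{ng}$, if it is $O(d^an^{-1/2})$ for a fixed $a$. No exponent above $20$ occurs, so all such terms are $o(d^{-10})$.

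We write $B'$ for $B$ with row $o$ set to zero, and $A'$ for $A$ with both row and column $o$ set to zero.

**Lemma C.1.** *Let $B=[Y,-a]\in\mathbb R^{n\times(r+1)}$ satisfy $\mathbf 1^\top Y=0$ and $\|P^\top Y-Y^\top P\|_F+|Y_o|\le\varsigma$. Then*
$$d\|B'\|_F^2\lesssim\|A'\circ(\tilde PB^\top+B\tilde P^\top)\|_F^2+p\varsigma^2.$$

*Proof.* Rescaling the columns in (6) gives
$$\|A\circ(\tilde PB'^\top+B'\tilde P^\top)\|_F^2\ge\tfrac d2\|B'\|_F^2+2p\operatorname{tr}\big((\tilde P^\top B')^2\big).$$
The trace equals $\operatorname{tr}((P^\top Y')^2)-2(\mathbf 1^\top Y')(P^\top a')+(\mathbf 1^\top a')^2$. This is at least $-O(\varsigma^2+\varsigma\sqrt n\|B'\|_F)$. Row and column $o$ contribute $O(\|B'\|_F^2)$ to the left side. The claim follows by Young's inequality. ∎

### C.1 The Trap

Let $\epsilon=\sqrt d/10+O(1)$, and put
$$\Phi_0=\frac{r+1}2+\log\det\frac{P^\top P}\epsilon+\log\frac d\epsilon+\frac d{2\epsilon^2}.$$
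Let $\mathcal R$ be the set of feasible matrices of the form
$$X=ZZ^\top-tt^\top+R,\qquad Z\in\mathbb R^{n\times r},\quad Z^\top t=0,\quad RZ=0,\quad Rt=0,\quad P^\top Z\text{ symmetric},$$
for which $Y=Z-P$, $s=-Z_{o1}$ and $\varrho=\|R-I_N\|_F$ satisfy
$$s\ge d^{1/3},\qquad\varrho\le d^{0.4},\qquad\|Y'\|_F\le d^{1/6},\qquad|Y_o|\le\sqrt d,\qquad\tfrac d2\le|t|^2\le2d.\tag{7}$$

The set $\mathcal R$ is compact. Since $\|R\|\le1+d^{0.4}<\epsilon$, the three summands are well-separated spectral parts of $X$. The matrix $P^\top Z$ is positive definite, so $Z$ is the Procrustes-aligned factor. Thus $Z$, $tt^\top$ and $R$ extend continuously to a neighborhood of $\mathcal R$.

**Lemma C.2 (Barrier).** *If $X\in\mathcal R$ and $\Phi(X)\le\Phi_0+100d^{-1/3}$, then all inequalities in (7) are strict and $|t|^2=(1+o(1))d$.*

*Proof.* By feasibility, there is $a$ such that $B=[Y,-a]$ satisfies
$$A\circ(\tilde PB^\top+B\tilde P^\top+YY^\top-tt^\top+R)=0.\tag{8}$$

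*Step 1: the points other than $o$.* Let $v_k=t_k^2$ for $k\ne o$, let $v_o=0$, and put $\bar v=v-\mathbf 1_N$. The diagonal of (8) reads
$$\bar v_k=(R-I_N)_{kk}+2\tilde x_k\cdot B_k+|Y_k|^2\qquad(k\ne o).\tag{9}$$
Hence $|\bar v|\lesssim d^{0.4}+\|B'\|_F$. Also $\|\bar v\|_1\lesssim d$. By (L1), $(A\mathbf 1_N)_k\le1$ for $k\ne o$. Using (G2), we obtain
$$\|A'\circ tt^\top\|_F^2=v^\top Av\le|N|+2\|\bar v\|_1+p\|\bar v\|_1^2+\|A^\circ\||\bar v|^2\lesssim d^{1.3}+\sqrt d\,\|B'\|_F^2.$$
Moreover, $\|R\|_F^2+\|Y'\|_F^4\lesssim d$. We have $\mathbf 1^\top Y=0$ because the range of $Z$ lies in that of $X$. Lemma C.1 and (8) now give
$$\|B'\|_F\lesssim d^{0.15}=o(d^{1/6}).$$

Put $b=|I_Nt|^2/d$. Summing (9) over $N$ gives $\operatorname{tr}(I_NR)=db+O(d^{0.65})$. Therefore
$$\|R\|_F^2-d=\varrho^2+2d(b-1)+o(d^{2/3}).\tag{10}$$

*Step 2: the point $o$.* Write $Y_o=(-s-1,y)$, and set
$$u=2|y|^2+a_o^2/2,\qquad q=(s+1)^2+2u.$$
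Then $q\ge|Y_o|^2\ge d^{2/3}$. For $i\in N$, equation (8) gives
$$t_ot_i=\tilde x_i\cdot B_o+\big(\tilde x_o\cdot B_i+Y_o\cdot Y_i+R_{oi}\big).$$
View both terms as vectors indexed by $N$. By (L2), the first has norm $\sqrt{dq}\,(1+O(d^{-0.45}))$. The second has norm $O(\sqrt q\,d^{0.15}+d^{0.4})$. Thus
$$t_o^2\,b=q\,(1+o(d^{-1/3})).\tag{11}$$
The $(o,o)$ entry of (8) gives
$$t_o^2=2x_o\cdot Y_o+|Y_o|^2-2a_o+R_{oo}\le s^2+u+\varrho+O(1).$$
Since $q/(s^2+u)\ge(1+1/s)^2$, we conclude that
$$\log b\ge\frac2s-\frac\varrho{s^2}-o(d^{-1/3}).\tag{12}$$

*Step 3: the objective.* We have $\log\det Z^\top Z=\log\det P^\top P+\mathrm{ng}$. Using (10) and $b-1\ge\log b$,
$$\begin{aligned}\Phi(X)-\Phi_0&=\log\frac{|t|^2}d+\frac{\|R\|_F^2-d}{2\epsilon^2}+\mathrm{ng}\\&\ge\log\frac{|t|^2}{|I_Nt|^2}+101\log b+\frac{50\varrho^2}d-o(d^{-1/3}).\end{aligned}\tag{13}$$
Inserting (12) gives
$$\Phi(X)-\Phi_0\ge\frac{202}s+\Big(\frac{50\varrho^2}d-\frac{101\varrho}{s^2}\Big)-o(d^{-1/3}).$$
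The bracket is at least $-52d/s^4$. If $s=d^{1/3}$, the right side is therefore at least $(150-o(1))d^{-1/3}$. If $\varrho=d^{0.4}$, it is at least $(50-o(1))d^{-0.2}$. Both contradict the hypothesis.

Finally, (12) gives $\log b\ge-o(1)$. Then (13) forces $b=1+o(1)$ and $|t|^2=(1+o(1))|I_Nt|^2$. Hence $|t|^2=(1+o(1))d$ and $t_o^2=o(d)$. By (11), $|Y_o|^2\le q=o(d)$. ∎

Let $\mathcal L=\{X\in\mathcal F:\Phi(X)\le\Phi_0+100d^{-1/3}\}$. By Lemma C.2, $\mathcal R\cap\mathcal L$ is both open and closed in $\mathcal L$. Consequently, **a segment in $\mathcal L$ that meets $\mathcal R$ lies in $\mathcal R$.**

### C.2 The Starting Point

Put
$$s_0=4d^{1/3},\qquad\tau=\frac1{s_0},\qquad\omega=\frac{s_0^2}{10\sqrt d}=1.6\,d^{1/6}.$$
Define $z\in\mathbb R^n$ by $z_o=-\omega$, by $z_i=-\tau\xi_i$ for $i\in N$, and by $z_k=\xi_k$ elsewhere. Let $Z_0$ be $P$ with its first column replaced by $z$. We make $Z_0Z_0^\top$ feasible by a correction of small spectral norm, using the free vector $a$ in (3).

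On $\Omega$, the matrix $F=X^0-Z_0Z_0^\top$ is nonzero only on the first two levels of edges of the tree in (L1). Its entries there are bounded by $1$ and $2$, respectively. Define $a^*$ on the tree by $a_o^*=0$ and $a_i^*+a_k^*=F_{ik}$ on every tree edge. Then $\|a^*\|_\infty\le3$.

Set $a_k=(1-j/200)a_k^*$ for $k$ at depth $j$, and $a_k=0$ outside the tree. Let $R_0=A\circ(F-a\oplus a)$. On an edge from $i$ at depth $j$ to its child $k$,
$$|(R_0)_{ik}|=|jF_{ik}+a_k^*|/200\le1/40.$$
The other off-diagonal entries vanish, and the diagonal entries are $O(d^{1/3})$. A forest of maximum degree at most $2d$ has adjacency norm at most $2\sqrt{2d}$. Hence $\|R_0\|<\sqrt d/10$.

Choose distinct nonadjacent vertices $k,l\notin N\cup\{o\}$. By (3), the matrices
$$J\big(Z_0Z_0^\top+R_0+\lambda(e_ke_l^\top+e_le_k^\top)\big)J$$
are feasible. At $\lambda=0$, their singular value $\sigma_{r+1}$ is below $\sqrt d/10$. At $\lambda=\sqrt d$ it is above $\sqrt d/10$, as the test vector $e_k-e_l$ shows. Fix an intermediate $\lambda$ that gives equality.

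Let $X^{(1)}$ be any feasible matrix at spectral distance less than $1$ from this one. Then $\epsilon:=\epsilon_1=\sqrt d/10+O(1)$. Since $|z-\xi|^2=(1+o(1))d$ and $\xi\cdot(z-\xi)=O(d)$,
$$\|X^{(1)}-X^0\|=(1+o(1))\sqrt{nd}=(1+o(1))\sqrt p\,\sigma_r(X^0).$$
By Lemma B.2, $M_1=ZZ^\top+\epsilon Q$, where $Z=Z_0+\mathrm{ng}$ and $Q$ projects onto $(\operatorname{range}Z)^\perp$.

### C.3 The First Step

**Lemma C.3.** *We have $\epsilon_2=\epsilon$. For some $s=s_0+O(d^{1/6})$,*
$$M_2=Z_2Z_2^\top+t_2t_2^\top+\epsilon Q_2,\qquad Z_2=Z_s+O(1),\qquad t_2=t_s+O(1).$$
*Here $Z_s,t_s$ are given by (2), $Z_2^\top t_2=0$, and $Q_2$ projects onto the orthogonal complement of the columns of $[Z_2,t_2]$.*

*Proof.* We write down an approximate minimizer and bound its distance to $X^{(2)}$.

*Step 1: the candidate.* Put $\vartheta=\epsilon/d$. Define $h_o=\omega-s_0$ and $h_i=(1+\tau-\vartheta)\xi_i$ for $i\in N$, with $h=0$ elsewhere. Let
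$$\hat R=A\circ(\xi\xi^\top-zz^\top-zh^\top-hz^\top),\qquad\hat X=J(Z_0Z_0^\top+zh^\top+hz^\top+\hat R)J.$$
By (3), $\hat X$ is feasible. For $i\in N$ and $k$ a child of $i$,
$$\hat R_{oo}=1+\omega^2-2\omega s_0,\qquad\hat R_{oi}=\omega h_i,\qquad\hat R_{ii}=O(1),\qquad\hat R_{ik}=\vartheta\xi_i\xi_k.\tag{14}$$
Up to symmetry, all other entries vanish.

Consider the optimality defect $f=\hat R[Z_0,\mathbf 1]-\epsilon[h,0]\in\mathbb R^{n\times(r+1)}$. By (L2) and the choice of $\omega$,
$$f_{o1}=-\omega\tau d+\epsilon s_0+O(d^{2/3})=O(d^{2/3}).$$
The other entries of row $o$ are $O(\omega d^{0.55})$. In a row $i\in N$, the children of $i$ contribute $(\epsilon\xi_i,0)+O(\vartheta d^{0.55})$, so $|f_i|\lesssim\omega^2+\epsilon\tau\lesssim d^{1/3}$. The $O(d^2)$ rows at depth two are $O(\vartheta)$. Altogether, the entries of $f$ other than $f_{o1}$ have Frobenius norm $O(d^{5/6})$.

*Step 2: coercivity.* Write
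$$\eta=X^{(2)}-\hat X=ZY^\top+YZ^\top+\eta_\perp,$$
where $\eta_\perp=Q\eta Q$, $\mathbf 1^\top Y=0$, and $Z^\top Y$ is symmetric. Put $\mathcal E=\epsilon\|\eta\|_{M_1}$, so that
$$\mathcal E^2\ge\|\eta_\perp\|_F^2+2\epsilon\|QY\|_F^2.$$
Since $\eta\in\mathcal N$, some $B=[Y,-a]$ satisfies
$$A\circ\big([Z,\mathbf 1]B^\top+B[Z,\mathbf 1]^\top+\eta_\perp\big)=0.\tag{15}$$
Let $y=B_{o1}$, and let $B^\flat$ be $B$ with this entry set to zero. The following three bounds hold up to an additive term $\mathrm{ng}\cdot\|B\|_F^2$.

- Since $Qe_o=e_o+\mathrm{ng}$, we have $\epsilon y^2\lesssim\mathcal E^2$.
- By (L1), $\|A'\circ((Z_0-P)Y^\top)\|_F\lesssim\|B'\|_F$. Lemma C.1 applies with $\varsigma\lesssim\sqrt d\,\|B\|_F$. With (15), it gives $d\|B'\|_F^2\lesssim\mathcal E^2$.
- For $i\in N$, we have $[Z_0,\mathbf 1]_i\cdot B_o=-\tau\xi_iy+\tilde x_i\cdot B_o^\flat$. The entries $(o,i)$ of (15) and (L2) therefore give $d|B_o^\flat|^2\lesssim\mathcal E^2+\omega^2\|B'\|_F^2+d\tau^2y^2$.

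Since $\omega^2\le d$ and $d\tau^2\le\epsilon$, these combine to
$$d\|B^\flat\|_F^2+\epsilon y^2\lesssim\mathcal E^2.\tag{16}$$

*Step 3: the error.* We can write $\hat X=ZZ^\top+Z\Delta^\top+\Delta Z^\top+\hat R+\mathrm{ng}$, with $\Delta=[h,0]+\mathrm{ng}\in\mathbb R^{n\times r}$. Put $Z^\sharp=Z(Z^\top Z)^{-1}$. Then $\|Z^\sharp\|\lesssim n^{-1/2}$ and $M_1^{-1}=Z^\sharp Z^{\sharp\top}+Q/\epsilon$. Moreover,
$$Q\hat XZ^\sharp=\Delta+\mathrm{ng},\quad Q\eta Z^\sharp=QY,\quad Z^{\sharp\top}\hat XZ^\sharp=O(1),\quad Z^{\sharp\top}\eta Z^\sharp=\mathrm{ng}\cdot\mathcal E.$$
Optimality of $X^{(2)}$ gives $\|\eta\|_{M_1}^2=-\langle\hat X,\eta\rangle_{M_1}$. We expand this in blocks and then use (15), noting that $\hat R=A\circ\hat R$:
$$\mathcal E^2=-\langle\hat R,\eta_\perp\rangle-2\epsilon\langle\Delta,Y\rangle+\mathrm{ng}\cdot\mathcal E=2\langle f,B\rangle+\mathrm{ng}\cdot\mathcal E.$$
By Step 1 and (16), $\mathcal E\lesssim d^{5/6-1/2}+d^{2/3-1/4}\lesssim d^{5/12}$. Hence
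$$\|\eta_\perp\|_F\lesssim d^{5/12},\qquad\|B^\flat\|_F=o(1),\qquad|y|\lesssim d^{1/6}.$$

*Step 4: the spectrum.* Put $\Theta=\Delta+Y$, $W=Z+\Theta$ and $s=s_0-y$. Then
$$X^{(2)}=WW^\top-\Theta\Theta^\top+\hat R+\eta_\perp+\mathrm{ng}.$$
The first column of $\Theta$ is $\theta=h+ye_o+o(1)$, and the other columns are $o(1)$. With $t=\theta-\omega e_o$,
$$-\theta\theta^\top+\hat R=-tt^\top+\big[\hat R-\omega(e_o\theta^\top+\theta e_o^\top)+\omega^2e_oe_o^\top\big].$$
By (14), the off-diagonal part of row $o$ of the bracket has norm $o(\omega)$. Its $(o,o)$ entry is $1-2\omega y+o(\omega)$. The rest of the bracket has spectral norm $O(1)$. Thus
$$\|X^{(2)}-WW^\top+tt^\top\|\lesssim d^{5/12}=o(\epsilon).$$

Both $\vartheta$ and $|1+\tau-\sqrt\beta|$ are $O(d^{-1/2})$, so $W=Z_s+O(1)$ and $t=t_s+O(1)$. The projection of $t_s$ onto the range of $W$ is negligible.

Apply Lemma B.2 to $X^{(2)}$ with $j=r$, and then to the negative of the remainder with $j=1$. This gives the spectral parts $Z_2Z_2^\top$ and $-t_2t_2^\top$, and shows that all other eigenvalues are $o(\epsilon)$. Since $|t_2|^2\sim d>\epsilon$, we have $\epsilon_2=\epsilon$. ∎

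### C.4 Conclusion of the Proof

Take $s$ from Lemma C.3, and consider the feasible matrix $X_s$ of (2).

First, $X_s\in\mathcal R$. Two applications of Lemma B.2 show that its spectral parts satisfy
$$Z=Z_s+\mathrm{ng},\qquad t=t_s+O(d^{-1/2}),\qquad R=\beta I_N+O(1).$$
The rotation that makes $P^\top Z$ symmetric changes $Z$ negligibly. Since $\varrho=O(d^{1/6})$ and $s\sim4d^{1/3}$, the conditions (7) hold.

Next we bound $\mathcal J(X_s,M_2)$. For $\hat W=[Z_s,t_s]$, Lemma C.3 gives
$$\hat W^\top M_2^{-1}\hat W=I+O(d^{-1/2}),\qquad M_2^{-1}\hat W=O(d^{-1/2}).$$
The projection $J$ commutes with $M_2$, so
$$\|X_s\|_{M_2}^2\le\|Z_sZ_s^\top-t_st_s^\top+\beta I_N\|_{M_2}^2\le r+1+\frac{\beta^2|N|}{\epsilon^2}+O(d^{-1/2}).$$
Also $|t_2|^2=\beta|N|+s^2+O(\sqrt d)$ and $\beta=1+2/s+O(s^{-2})$. Therefore
$$\mathcal J(X_s,M_2)-\Phi_0\le\frac{200}s+\frac2s+\frac{s^2}d+o(d^{-1/3})\le67d^{-1/3}.$$

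The iterate $X^{(3)}$ minimizes the convex function $\mathcal J(\cdot,M_2)$ on $\mathcal F$. By Lemma B.3, the segment from $X_s$ to $X^{(3)}$ lies in $\mathcal L$. Hence $X^{(3)}\in\mathcal R\cap\mathcal L$.

Suppose now that $X^{(k)}\in\mathcal R\cap\mathcal L$ and $\epsilon_{k-1}=\epsilon$. Then $\sigma_{r+1}(X^{(k)})\ge d/2$, so $\epsilon_k=\epsilon$ and $\mathcal J(X^{(k)},M_k)=\Phi(X^{(k)})$. The segment from $X^{(k)}$ to $X^{(k+1)}$ again lies in $\mathcal L$, and hence in $\mathcal R$.

By induction, all iterates with $k\ge3$ lie in $\mathcal R\cap\mathcal L$, and (a) holds. Claims (b) and (c) follow from Lemma C.2 and (7). ∎

## D Proof of Theorem 4.4

Normalize $\sigma_r(X^0)=1$, and put $\ell=\log n/\log d$. For $X\in\mathcal F$, let $V\Lambda V^\top$ be the part belonging to the $r$ largest eigenvalues. Set
$$Q=I-VV^\top,\qquad T=\{Z\in\mathcal S:QZQ=0\},$$
$$\delta=\|X-X^0\|,\qquad\alpha=\|VV^\top-UU^\top\|_F,\qquad\gamma=\sigma_{r+1}(X).$$
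Let $\mathcal P_T$ be the orthogonal projection onto $T$. A superscript $+$ refers to the next iterate.

We call $X$ *near* if $\delta\le1/10$ and $\alpha\le c_1\sqrt p$, for a small constant $c_1$. In that case $\alpha+\gamma\lesssim\delta$. We call an iterate *fresh* if its smoothing parameter $\epsilon$ equals $\gamma$.

### D.1 One-Step Estimates

For near $X$,
$$\|\Pi Z\|_F\asymp\|A\circ Z\|_F\asymp\sqrt p\,\|Z\|_F\qquad(Z\in T).\tag{17}$$
For $X=X^0$, write $Z-a\oplus a=\tilde UB^\top+B\tilde U^\top$ with $\tilde U^\top B$ symmetric. Then (17) follows from (4), (6) and $Z\perp a\oplus a$. In general, $Z$ is within $O(\alpha\|Z\|_F)$ of the tangent space at $X^0$, and (17) persists.

Two consequences are
$$\|\mathcal P_T\Pi E\|_F\lesssim\sqrt p\,\|\Pi E\|_F\quad(E\in\mathcal S),\qquad\sqrt p\,\|\eta\|_F\lesssim\|Q\eta Q\|_F\quad(\eta\in\mathcal N).\tag{18}$$
Apply the second to $\eta=X-X^0$, for which $\|Q\eta Q\|_F\le\sqrt n\,\gamma+O(\alpha^2)$. Since $p\lesssim n^{-2/3}$, we obtain
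$$\sqrt p\,\delta\lesssim\sqrt n\,\gamma\lesssim\gamma/p.\tag{19}$$
In particular, the algorithm can stop at a near iterate only if that iterate is $X^0$.

When $\delta,\delta^+\le1/10$, the Schur complement formula and the Davis–Kahan theorem give
$$\gamma^+\lesssim\|QX^+Q\|+\|QX^+V\|^2,\qquad\alpha^+\le\alpha+O(\|QX^+V\|_F),\qquad\alpha^+\lesssim\|(X^+-X^0)U\|_F.\tag{20}$$

**Lemma D.1 (General step).** *Let $X$ be near, with smoothing parameter $0<\epsilon\le\gamma$. Put $\chi=\gamma/\sqrt p+\alpha/\sqrt\epsilon+\alpha^2/\epsilon$. Then $\delta^+\lesssim\gamma\chi/\sqrt p$. If $\delta^+\le1/10$, then also $\gamma^+\lesssim\gamma\chi+\alpha^2+(\delta^+)^2$.*

*Proof.* Let $\eta=X^+-X^0$. Then $\|Q\eta Q\|_F\le\gamma\|\eta\|_M$, and (18) gives $\|\eta\|_F\lesssim\gamma\|\eta\|_M/\sqrt p$.

By optimality, $\|\eta\|_M^2=-\langle X^0,\eta\rangle_M$. Split the right side into blocks along $VV^\top$ and $Q$. The leading block contributes $O(\|\eta\|_F)$. The mixed blocks contribute $O(\alpha/\sqrt\epsilon)\|\eta\|_M$, and the last block contributes $O(\alpha^2/\epsilon)\|\eta\|_M$. Hence $\|\eta\|_M\lesssim\chi$. This bounds $\delta^+$, and (20) bounds $\gamma^+$. ∎

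A step from a fresh near iterate has more structure. By optimality, $\Gamma=\epsilon^2M^{-1}X^+M^{-1}$ lies in the range of $\Pi$. Since $M=V\Lambda V^\top+\epsilon Q$,
$$QX^+Q=Q\Gamma Q,\qquad QX^+V=Q\Gamma V\Lambda/\epsilon.\tag{21}$$
Thus $D=X^+-\Gamma$ lies in $T$, and feasibility gives $\Gamma=\Pi(X^0-D)$.

We also have $\mathcal P_T\Gamma=\mathcal DD$ for a positive definite operator $\mathcal D$ on $T$. In an eigenbasis of $M$, it multiplies the leading block by $\epsilon^2/(\lambda_i\lambda_j-\epsilon^2)\asymp\epsilon^2$ and the mixed blocks by $\epsilon/(\lambda_i-\epsilon)\asymp\epsilon$.

For any splitting $X^0=D_0+E$ with $D_0\in T$, it follows that $(\mathcal P_T\Pi+\mathcal D)(D-D_0)=\mathcal P_T\Pi E-\mathcal DD_0$. By (17),
$$p\|D-D_0\|_F\lesssim\|\mathcal P_T\Pi E\|_F+\|\mathcal DD_0\|_F,\qquad\|\Gamma\|_F\lesssim\|\Pi E\|_F+\sqrt p\,\|D-D_0\|_F.\tag{22}$$
Note that $X^+-X^0=(D-D_0)+\Gamma-E$.

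### D.2 The Second-Order Term

Write $\operatorname{range}V=\operatorname{range}(U+Y)$, with $\tilde U^\top Y=0$ and $\|Y\|_F\asymp\alpha$. Since $QU=-QY$, the matrix $X^0-Y\Sigma Y^\top$ lies in $T$.

**Lemma D.2.** *If $X$ is near and $E=Y\Sigma Y^\top$, then $\|\mathcal P_T\Pi E\|_F\lesssim\ell\gamma\alpha$.*

*Proof. Step 1: the rows of a projection.* We claim that, for all $R\in\mathcal S$,
$$\|\Pi R\|_{2,\infty}\lesssim\ell\,\|A\circ R\|_{2,\infty}.\tag{23}$$
The vector $a$ in (4) solves $(I+S)a=g$, where $S=\operatorname{diag}(A\mathbf 1)^{-1}A$ and $\|g\|_\infty\lesssim\|A\circ R\|_{2,\infty}/\sqrt d$. The matrix $S$ is stochastic and reversible. By (G1) and (G2), its eigenvalues other than the top one are $O(d^{-1/2})$.

Split $g$ into a constant vector and a vector $g_0$ of degree-weighted mean zero. Then
$$\|S^jg_0\|_\infty\lesssim\min\{1,\sqrt n\,(C/\sqrt d)^j\}\,\|g\|_\infty.$$
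Summing the Neumann series gives $\|a\|_\infty\lesssim\ell\|g\|_\infty$, which proves (23).

*Step 2: the error is spread out.* Write $V\Lambda V^\top=(U+Y)\Lambda_1(U+Y)^\top$, where $\|\Lambda_1-\Sigma\|\le2\delta$. Then $X-X^0=R+F$, with
$$R=QXQ+U(\Lambda_1-\Sigma)U^\top,\qquad F=U\Lambda_1Y^\top+Y\Lambda_1U^\top+Y\Lambda_1Y^\top.$$
By (G1) and (19), $\|A\circ R\|_{2,\infty}\lesssim\gamma+\delta\sqrt{p/n}\lesssim\gamma$. Since $\Pi F=-\Pi R$, inequality (23) shows that $\Pi F=A\circ(F-a\oplus a)$ has rows of norm $O(\ell\gamma)$.

By least squares, $\|A\circ(a\oplus a)\|_F\le\|A\circ F\|_F\lesssim\sqrt p\,\alpha$. So (6) gives $\sqrt n\,|a|\lesssim\alpha$. Replacing $a$ by $Ja$ changes each row by $O(\alpha\sqrt{p/n})=O(\gamma)$.

Set $B=[Y\Lambda_1,-\sqrt n\,Ja]$. Then $\tilde U^\top B=0$, $\|B\|_F\lesssim\alpha$, and
$$\|A\circ(\tilde UB^\top+B\tilde U^\top+Y\Lambda_1Y^\top)\|_{2,\infty}\lesssim\ell\gamma.$$
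Multiply this matrix on the right by $\tilde U$. By (G1), row $i$ gives
$$|G_iB_i+(\mathcal KB)_i|\lesssim\sqrt p\,\ell\gamma,\qquad G_i=H_i+O(\sqrt p\,\alpha),\qquad\|G_i^{-1}\|\lesssim1/p.$$

Put $\lambda=\ell\gamma/\sqrt p$ and $(\mathcal MB)_i=-G_i^{-1}(\mathcal KB)_i$. Then $f=B-\mathcal MB$ satisfies $\|f\|_{2,\infty}\lesssim\lambda$ and $\|f\|_F\lesssim\alpha$. Expanding $B=\sum_{j\ge0}\mathcal M^jf$ and using (5), we obtain
$$Y=\sum_{j\ge0}Y^{[j]},\qquad\|Y^{[j]}\|_{2,\infty}\lesssim C^j\lambda,\qquad\|Y^{[j]}\|_F\lesssim(C/\sqrt d)^j\alpha.\tag{24}$$
In particular, $\|Y\|_{2,\infty}\lesssim\lambda+\alpha/\sqrt d$.

*Step 3: the case $\lambda\ge\alpha/\sqrt d$.* Apply (G3) with $v_i=|Y_i|^2$. This gives
$$\|\Pi E\|_F^2\le\|A\circ E\|_F^2\lesssim\lambda^2\alpha^2+\alpha^4/d\lesssim\lambda^2\alpha^2.$$
The claim follows from (18).

*Step 4: the case $\lambda<\alpha/\sqrt d$.* Now $\tilde V=[U+Y,\mathbf 1/\sqrt n]$ has rows of norm $O(n^{-1/2})$. Let $Z\in T$ have unit Frobenius norm. As in Step 2, its vector $a$ in (4) satisfies $\sqrt n\,|a|\lesssim1$. Hence $\Pi Z=A\circ(\tilde VW^\top+W\tilde V^\top)$ with $\|W\|_F\lesssim1$. By duality,
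$$\|\mathcal P_T\Pi E\|_F\lesssim\|(A\circ E)\tilde V\|_F\le p\|E\tilde V\|_F+\|\Psi(Y,Y)\|_F,$$
where $\Psi(K,L)=(A^\circ\circ(K\Sigma L^\top))\tilde V$.

The first term is $O(p\alpha^3)$, which is $O(\gamma\alpha)$ by (19). For the second, (G2) and the bound on the row sums give, respectively,
$$\|\Psi(K,L)\|_F\lesssim\sqrt p\,\|K\|_{2,\infty}\|L\|_F,\qquad\|\Psi(K,L)\|_F\lesssim\sqrt{pd}\,\|K\|_F\|L\|_{2,\infty}.$$
Apply the first bound to $\Psi(Y^{[j]},Y^{[k]})$ when $j\le k$, and the second when $j>k$. By (24), the total is at most a constant times
$$\sqrt p\,\lambda\alpha\sum_{j\le k}C^j(C/\sqrt d)^k\lesssim\sqrt p\,\lambda\alpha=\ell\gamma\alpha.\qquad∎$$

### D.3 Conclusion of the Proof

Fix a sufficiently small constant $\theta>0$. Implied constants do not depend on it. Call an iterate *good* if it is fresh and
$$\delta\le1/10,\qquad\epsilon\le\theta p,\qquad\zeta:=\alpha+\epsilon\le\theta\sqrt p\,\ell^{-1/3}.$$

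**A good iterate is reached.** Suppose that the initial error is $\delta_1\le c\sqrt p\,\ell^{-1/3}$. The starting point is fresh by definition.

At a fresh near iterate, use (22) with $D_0=VV^\top X^0VV^\top$. Here $\|E\|_F\lesssim\alpha$, $\|\Pi E\|_F\lesssim\sqrt p\,\alpha$ and $\|\mathcal DD_0\|_F\lesssim\epsilon^2$. Together with (18) and (21), this gives
$$\delta^+\lesssim\alpha+\frac{\epsilon^2}p,\qquad\|\Gamma\|_F\lesssim\sqrt p\,\alpha+\frac{\epsilon^2}{\sqrt p},\qquad\|QX^+V\|_F\lesssim\frac{p\alpha}\epsilon+\epsilon.$$
While $\epsilon>\theta p$ and $\delta^+\le1/10$, inequalities (20) therefore yield
$$\gamma^+\lesssim\sqrt p\,\alpha+\frac{\epsilon^2}{\sqrt p}+\frac{\alpha^2}{\theta^2},\qquad\alpha^+\le\Big(1+\frac{Cp}\epsilon\Big)\alpha+C\epsilon.$$

Assume inductively that $\epsilon$ has at least halved at each such step. Then $\sum_kp/\epsilon_k\le2/\theta$ and $\sum_k\epsilon_k\le2\delta_1$ over these steps. Hence $\alpha\le K\delta_1$, where $K$ depends on $\theta$ but not on $c$. For small $c$, the displayed bounds show that the next iterate is near and has $\gamma^+\le\epsilon/2$. It is thus fresh, and the induction continues. The first iterate with $\epsilon\le\theta p$ is good.

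**Progress from a good iterate.** Use (22) with $E=Y\Sigma Y^\top$. Now $\|E\|_F\lesssim\zeta^2$ and $\|\mathcal DD_0\|_F\lesssim\epsilon\zeta$. Hence
$$\delta^+\lesssim\frac{\zeta^2}{\sqrt p}+\frac{\epsilon\zeta}p\lesssim\theta\zeta,\qquad\|\Gamma\|_F\lesssim\zeta^2+\frac{\epsilon\zeta}{\sqrt p},\qquad\gamma^+\lesssim\zeta^2+\theta\epsilon.\tag{25}$$
If $\gamma^+\le\epsilon$, the next iterate is good, with $\zeta^+\le\zeta/2$.

Suppose instead that $\gamma^+>\epsilon$. The smoothing parameter then stays at $\epsilon$, and (25) gives
$$\epsilon<\gamma^+\lesssim\zeta^2,\qquad\alpha^+\lesssim\zeta^2/\sqrt p.$$

We need a second bound on $\alpha^+$. By (19), $\zeta^2\le\sqrt p\,\zeta\lesssim\epsilon/p$. Lemma D.2 and (22) give $\|D-D_0\|_F\lesssim\ell\epsilon\zeta/p$. Inequality (18), applied at $X^0$, gives $\|\Gamma U\|_F\lesssim\sqrt p\,\|\Gamma\|_F\lesssim\epsilon\zeta/p$. Since $EU=0$, the last inequality in (20) yields
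$$\alpha^+\lesssim\ell\epsilon\zeta/p.$$

Multiplying the two bounds on $\alpha^+$ gives $(\alpha^+)^2/\epsilon\lesssim\ell\zeta^3/p^{3/2}\le\theta^3$. The quantity $\chi$ of Lemma D.1, evaluated at $X^+$, thus satisfies
$$\chi^+\lesssim\frac{\zeta^2}{\sqrt p}+\frac{\ell\zeta\sqrt\epsilon}p\lesssim\frac{\ell\zeta\sqrt\epsilon}p,\qquad\gamma^+\chi^+\lesssim\frac{\ell\zeta^3\sqrt\epsilon}p\le\theta^3\sqrt{p\epsilon}.$$
By Lemma D.1, the iterate after $X^+$ satisfies
$$\delta\le\theta\sqrt\epsilon,\qquad\gamma\le\theta\sqrt{p\epsilon}.\tag{26}$$

As long as (26) holds and $\gamma>\epsilon$, we have $\chi\lesssim\theta$. Lemma D.1 then gives $\delta^+\lesssim\theta^2\sqrt\epsilon$ and $\gamma^+\lesssim\theta\gamma$. So (26) persists, and $\gamma$ at least halves at each step until $\gamma\le\epsilon$. The resulting iterate is fresh, and its error is at most $\theta\sqrt\epsilon\lesssim\theta\zeta$.

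**Convergence.** In both cases, a good iterate is followed after finitely many steps by a good iterate with at most half the value of $\zeta$. All intermediate errors are $O(\theta\zeta)$. Hence $X^{(k)}\to X^0$.

By (19), $\epsilon\gtrsim\zeta\sqrt{p/n}$ at good iterates. Once $\zeta$ is small enough, (25) therefore gives $\gamma^+\le\epsilon$ at every step. From then on all iterates are good, and (25) gives the quadratic rate $\delta^+\lesssim\delta^2/p$. ∎
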